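# A Short Proof of the Guided Bribing Theorem for Proof-of-Stake Ledgers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the analysis of bribing in Proof-of-Stake ledgers by Karakostas, Kiayias, and Zacharias. Their main theorem concerns *guided bribing*, where misbehavior is paid whether or not the attack succeeds. It states that the "all bribed" profile is an approximate Nash equilibrium if no party can stop the attack alone, or if a party that can mount it alone is paid enough. It also states that the protocol is not compliant once a party too small to attack alone is offered a positive bribe.

We prove this theorem in their model (synchronous network, block-proportional rewards, two-valued exchange rate), under the assumptions that their proof uses. Both equilibrium claims follow from one inequality on individual execution traces, which also lowers the required bribe. The same method recovers their equilibria for effective bribing and for slashing. Finally, we show that their separate theorem on maximal sets fails against adaptive strategies, and we prove a corrected version for leader schedules that the parties cannot influence.

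## 1 Introduction

Ledgers in the tradition of Bitcoin [8] pay their maintainers in a token whose price depends on the ledger remaining secure. In Proof-of-Stake (PoS) systems the maintainers must also hold that token, so a successful attack costs them money. One may hope that this loss deters them from accepting a bribe to join an attack.

Karakostas, Kiayias, and Zacharias [7] examined this hope in a model where strategies are arbitrary efficient algorithms and rewards are random. Their Theorem 1 shows that the deterrent fails under guided bribing. We regard it as their main theorem: their analysis of effective bribing adapts its proof, and their counterincentives are a response to it.

Their proof expands each utility as a sum over the values of several random variables, and splits these sums by conditioning. The case of a large party requires a separate long computation. That computation treats the party's rewards as independent of its decision to misbehave, although a strategy may base this decision on the rewards earned so far.

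### Analysis Outline and Contributions

We compare payoffs *before* taking expectations. Suppose that a party ends the execution with $W$ tokens and is offered a bribe $\beta$, and that an attack lowers the token price to $x_{\min}$. Under the theorem's hypotheses, if everybody else is bribed, then with overwhelming probability

$$\text{payoff}\;\le\; W\cdot x_{\min}+\beta ,$$

whatever the party does. Accepting the bribe attains this ceiling. Since the ceiling does not mention the party's decision, the correlation between that decision and $W$ is irrelevant.

First, we prove all three parts of [7, Theorem 1] (Section 5.1). The two equilibrium claims share one short argument, without conditional expectations or independence. In the bribe required for a large party, the token's full price is replaced by the drop in its price.

Second, we show that the independence step matters elsewhere: [7, Theorem 2], which also relies on it, needs an additional hypothesis (Section 5.2).

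Finally, we apply the same method to effective bribing (Section 6) and to slashing and dilution (Section 7). Theorem 1 does not depend on these further results. We do not treat the Price of Stability and Anarchy bounds of [7, Theorems 3, 4, 6, 7, 13].

The proofs are collected in Appendix A.

## 2 Related work

#### Bribing

Bonneau [1] studied bribery of blockchain maintainers. The idea that a voter who cannot change the outcome is cheap to buy is older. It drives Dal Bó's model of committee capture [3], and related reasoning appears in Buterin's $P+\epsilon$ attack [2] and in Newman's analysis of small miners [9].

The closest work is [7], which supplies the model, the statements, and this same intuition for them. Its notion of compliance comes from [6]. Our proof of non-compliance condenses the one in [7]. Our contribution is the trace-by-trace treatment of the equilibria, together with the sharper bound and the correction described above.

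#### Accountability and Slashing

Kannan and Deb [5], and Deb, Raynor, and Kannan [4], argue that a price collapse does not deter bribery, whereas slashing does. The argument in [4] compares entries of a $2\times2$ payoff matrix, with equal stakes, a fixed reward, and the attack's outcome taken as given. It is the nearest precursor of our comparison. It does not cover random rewards, adaptive strategies, or a party that decides the outcome alone. We know of no proof of the full theorem other than the one in [7].

## 3 Execution Framework and Preliminaries

### 3.1 Execution and Rewards

A set $\mathbb P$ of parties runs a protocol $\Pi$ for $N$ slots, with a fixed environment and a synchronous router. Party $P$ has power $\mu_P\ge 0$. We write $\mu(\mathbb A)=\sum_{P\in\mathbb A}\mu_P$, where $\mu(\mathbb P)=1$. A strategy is any efficient algorithm, and $\Pi$ also denotes the honest strategy. A strategy profile $\sigma$ induces a distribution on execution traces, for which we write $\Pr_\sigma$ and $E_\sigma$.

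Party $P$ owns stake $\mathcal S_P=\mu_P\mathcal S$. It earns $R$ tokens for each of its $M_P\le N$ blocks in the chain output by a passive observer. Its final holdings are thus

$$W_P=\mathcal S_P+R\cdot M_P .$$

Each trace gives $P$ a payoff $u_P$, specified in Sections 5–7. Its utility is $U_P(\sigma)=E_\sigma[u_P]$, and the *welfare* of $\sigma$ is $\sum_P U_P(\sigma)$.

The numbers of parties and slots, and all amounts and prices, are polynomially bounded in the security parameter $\kappa$. We write *w.o.p.* for "except with negligible probability". Negligible bounds are always uniform over parties and deviations. For random variables $Y,Z\in[0,K]$ we have $E[Y]\le E[Z]+K\Pr[Y>Z]$. So, for polynomial $K$,

$$Y\le Z\ \text{ w.o.p.}\quad\Longrightarrow\quad E[Y]\le E[Z]+\mathsf{negl}(\kappa).\tag{1}$$

### 3.2 Approximate Nash Equilibrium and Compliance

A *$P$-deviation* from $\sigma$ is a profile that agrees with $\sigma$ on all parties other than $P$. The profile $\sigma$ is an *$\epsilon$-Nash equilibrium* if, for every $P$, no $P$-deviation raises $U_P$ by more than $\epsilon$.

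An infraction predicate $\mathsf{IP}$, such as double signing, determines in each trace a bit $I_P$, which is $1$ if $P$ commits the infraction. A strategy is *compliant* if a party that follows it has $I_P=0$ in every trace.

A $P$-deviation is *directly $\epsilon$-reachable* if it is a best response for $P$ and raises $U_P$ by more than $\epsilon$. The protocol is *$(\epsilon,\mathsf{IP})$-compliant* if sequences of such steps, starting from the all-honest profile, lead only to profiles of compliant strategies [6]. When discussing compliance we take best responses to exist, as do [6, 7].

## 4 Formal Model of Bribing Attacks

### 4.1 Bribes and Exchange Rate

Party $P$ is offered a bribe $\beta_P\ge0$. Given a threshold $\alpha\in(0,1)$ and prices $0\le x_{\min}<x_{\max}$, the exchange rate in a trace is

$$X=\begin{cases}x_{\min}, & \text{if } \sum_P \mu_P I_P\ge\alpha,\\ x_{\max}, & \text{otherwise.}\end{cases}$$

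We set $x=x_{\max}-x_{\min}$.

The strategy $S_{\mathsf{IP}}$ commits the infraction whenever it can, and is otherwise honest. In the profile $\sigma^{\mathbb A}$, the parties in $\mathbb A$ follow $S_{\mathsf{IP}}$ and the rest follow $\Pi$. The two extremes are $\sigma_\Pi=\sigma^{\emptyset}$ and $\sigma_{\mathsf{IP}}=\sigma^{\mathbb P}$. Let $m_P=E_{\sigma_\Pi}[M_P]$ and $w_P=E_{\sigma_\Pi}[W_P]$.

### 4.2 Protocol Assumptions

We use three properties of the protocol.

* **(A1) Infractions.** A party that follows $\Pi$ never commits the infraction. In any profile, all parties that follow $S_{\mathsf{IP}}$ commit it, except with probability at most a negligible $\delta$.
* **(A2) Expected rewards.** For all $\mathbb A$ and $P$, we have $E_{\sigma^{\mathbb A}}[W_P]=w_P$, and $E_\sigma[W_P]\le w_P$ for each $P$-deviation $\sigma$ from $\sigma^{\mathbb A}$. No profile has larger expected total block rewards than $\sigma_\Pi$.
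* **(A3) Upper tails.** For each $P$-deviation $\sigma$ from $\sigma_{\mathsf{IP}}$ and each $\theta>0$,
$$\Pr\nolimits_\sigma[M_P>(1+\theta)m_P]\le\Pr\nolimits_{\sigma_\Pi}[M_P>(1+\theta)m_P].$$

*Remark.* These are the assumptions of [7], although some appear there only inside proofs. (A1) is in its Section 4.2. The first sentence of (A2) is invoked in the proofs of its Theorems 1, 2, and 12, and the second is in its Section 4. (A3) is the step in the proof of its Theorem 1(2) that replaces the deviator's block count by the honest one in a tail probability.

We say that $\Pi$ has a *fixed schedule* if the following hold:

* the slot leaders are drawn independently of the strategies;
* each slot adds at most one block to the observer's chain, credited to its leader;
* each slot adds exactly one block under every $\sigma^{\mathbb A}$.

A fixed schedule implies (A2) and (A3), since $M_P$ is then at most the number of slots that $P$ leads, with equality under $\sigma^{\mathbb A}$. We assume it only in Section 5.2.

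## 5 Guided Bribing

Under guided bribing the infraction alone earns the bribe. The Reward utility of [7] is then the expectation of

$$u_P=W_P\cdot X+\beta_P\cdot I_P.\tag{2}$$

### 5.1 Equilibria and Compliance

When all others are bribed, a party can profit from refusing only if its refusal preserves the price. It then saves $W_P\cdot x$ and gives up $\beta_P$. In the first part of Theorem 1 no party can preserve the price, and in the second the saving is too small. In the third part, a small party collects its bribe without affecting the price.

**Theorem 1.** *Assume the following:*

* *$\Pi$: a protocol in the model of Sections 3 and 4, satisfying (A1)–(A3);*
* *payoffs follow Eq. (2).*

*Then:*

1. *If $\mu_P\le1-\alpha$ for every $P$, then $\sigma_{\mathsf{IP}}$ is a $\mathsf{negl}(\kappa)$-Nash equilibrium.*
2. *Let $P$ be a party with $\mu_P\ge\alpha$, and let $\theta>0$ be such that $\Pr_{\sigma_\Pi}[M_P>(1+\theta)m_P]$ is negligible. If*
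$$\beta_P\ge\big(\mathcal S_P+(1+\theta)\,m_P R\big)\cdot x,$$
*then $\sigma_{\mathsf{IP}}$ is a $\mathsf{negl}(\kappa)$-Nash equilibrium.*
3. *Let $P$ be a party with $\mu_P<\alpha$ and $\beta_P>0$. For every constant $\gamma\in(0,1)$ and all large $\kappa$, the protocol is not $(\gamma\beta_P,\mathsf{IP})$-compliant in the sense of Section 3.2.*

This implies [7, Theorem 1], whose second part has the factor $x_{\max}\ge x$ in place of $x$.

For a party with $\mu_P>1-\alpha$, the bound is optimal up to the term $\theta m_PRx$ and a negligible error. Indeed, by switching to $\Pi$ such a party obtains $w_Px_{\max}$, against at most $w_Px_{\min}+\beta_P+\mathsf{negl}(\kappa)$ under $\sigma_{\mathsf{IP}}$. An equilibrium therefore requires $\beta_P\ge w_Px-\mathsf{negl}(\kappa)$.

### 5.2 Maximal Sets

In [7], a set $\mathbb A$ is called *maximal* if $\mu(\mathbb A)<\alpha$ and every $P\notin\mathbb A$ satisfies both $\mu(\mathbb A)+\mu_P\ge\alpha$ and $\beta_P\le w_Px$. Theorem 2 of [7] asserts that $\sigma^{\mathbb A}$ is then a $\mathsf{negl}(\kappa)$-Nash equilibrium.

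However, a party outside $\mathbb A$ may wait, and accept the bribe only if it has won unusually few blocks. Its bribe should therefore be compared with its realized loss.

**Proposition 1.** *Assume the following:*

* *$\Pi$: a protocol with a fixed schedule, satisfying (A1);*
* *payoffs follow Eq. (2);*
* *$\mathbb A$: a maximal set.*

*Then:*

1. *If $\Pr_{\sigma_\Pi}[W_P\, x<\beta_P]$ is negligible for every $P\notin\mathbb A$, then $\sigma^{\mathbb A}$ is a $\mathsf{negl}(\kappa)$-Nash equilibrium.*
2. *Without that condition, there is an instance in which a party gains $\Omega(\sqrt N)$ by deviating from $\sigma^{\mathbb A}$.*

## 6 Effective Bribing

Under effective bribing the attack must also succeed for the bribe to be paid:

$$u_P=W_P\cdot X+\beta_P\cdot I_P\cdot\mathbf 1[X=x_{\min}].\tag{3}$$

This can only lower a deviator's payoff, and w.o.p. it changes nothing under $\sigma_{\mathsf{IP}}$. The equilibria of Theorem 1 therefore carry over, and we obtain [7, Theorem 5].

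**Theorem 2.** *Assume the following:*

* *$\Pi$: a protocol as in Theorem 1;*
* *payoffs follow Eq. (3).*

*Then:*

1. *Parts 1 and 2 of Theorem 1 remain true.*
2. *If $\mu_P<\alpha$ for every $P$, then $\sigma_\Pi$ is an exact Nash equilibrium.*
3. *Suppose, as in [7], that abstaining is not an infraction and that a party of power below $\alpha$ cannot certify a block alone. If $\mu_P<\alpha$ for every $P$, then the all-abstain profile is an exact Nash equilibrium.*

## 7 Accountable Rewards Under Guided Bribing

With slashing or dilution, party $P$ receives a share $g_P=\mu_PG$ of a total of $G$ tokens, unless it commits the infraction:

$$u_P=W_P\cdot X+\beta_P\cdot I_P+g_P\cdot X\cdot(1-I_P).\tag{4}$$

A party collects either its bribe or its share. If each party takes the larger of the two and the price survives, then all parties reach their ceilings at once. This gives both stability and maximal welfare. The next theorem covers [7, Theorems 8–12 and Lemma 2].

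**Theorem 3.** *Assume the following:*

* *$\Pi$: a protocol as in Theorem 1;*
* *payoffs follow Eq. (4);*
* *$\mathbb A=\{P:\beta_P>g_Px_{\max}\}$: the set of promising parties.*

*Then:*

1. *If $\mu_P<\alpha$ for every $P$, then $\sigma_\Pi$ is a $\mathsf{negl}(\kappa)$-Nash equilibrium if and only if $\beta_P\le g_Px_{\max}+\mathsf{negl}(\kappa)$ for every $P$.*
2. *If $\mu(\mathbb A)<\alpha$, then $\sigma^{\mathbb A}$ is a $\mathsf{negl}(\kappa)$-Nash equilibrium. This condition holds whenever $\sum_P\beta_P\le\alpha Gx_{\max}$.*
3. *The equilibria of parts 1 and 2 have welfare within $\mathsf{negl}(\kappa)$ of the maximum over all profiles.*
4. *If $\mu_P\le1-\alpha$ and $\beta_P\ge g_Px_{\min}-\mathsf{negl}(\kappa)$ for every $P$, then $\sigma_{\mathsf{IP}}$ is a $\mathsf{negl}(\kappa)$-Nash equilibrium.*

The Price of Stability is the ratio of the maximum welfare to the best equilibrium welfare. Whenever part 3 applies and the maximum welfare is at least inverse polynomial, this ratio is at most $1+\mathsf{negl}(\kappa)$.

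## 8 Conclusion

Each equilibrium above is certified by a payoff ceiling that the profile attains and that does not depend on the decision to commit the infraction. This proves the guided bribing theorem of [7], with a smaller bribe for large parties, against adaptive deviations.

The argument relies on (A2). It does not address protocols where a party can win extra blocks by biasing leader election, or infractions that cost the offender blocks.

## References

[1] J. Bonneau. Why buy when you can rent? Bribery attacks on Bitcoin-style consensus. *Financial Cryptography Workshops*, pages 19–26, 2016.

[2] V. Buterin. The P + epsilon attack. Ethereum Foundation blog, 2015.

[3] E. Dal Bó. Bribing voters. *American Journal of Political Science*, 51(4), 2007.

[4] S. Deb, R. Raynor, and S. Kannan. STAKESURE: Proof of stake mechanisms with strong cryptoeconomic safety. arXiv:2401.05797, 2024.

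[5] S. Kannan and S. Deb. The cryptoeconomics of slashing. a16z crypto, 2023.

[6] D. Karakostas, A. Kiayias, and T. Zacharias. Blockchain Nash dynamics and the pursuit of compliance. arXiv:2201.00858, 2022.

[7] D. Karakostas, A. Kiayias, and T. Zacharias. Blockchain bribing attacks and the efficacy of counterincentives. arXiv:2402.06352, 2024.

[8] S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system, 2008.

[9] S. H. Newman. Decentralization cheapens corruptive majority attacks. *Advances in Financial Technologies*, LIPIcs 282, article 13, 2023.

## A Proofs

### A.1 Guided Bribing

#### A.1.1 Equilibria and Compliance

**Proof of Theorem 1.**

*Parts 1 and 2.* Let $Q$ be any party and $\sigma$ any $Q$-deviation from $\sigma_{\mathsf{IP}}$. We claim that, w.o.p. under $\sigma$,

$$u_Q\le W_Q\,x_{\min}+\beta_Q.\tag{5}$$

By (A1), we need only consider traces where all parties other than $Q$ commit the infraction. If $X=x_{\min}$, then (5) is immediate from (2). Otherwise $I_Q=0$ and $1-\mu_Q<\alpha$. In part 1 this is impossible. In part 2 it forces $Q=P$, since an infraction by $P$ would lower the rate. By (A3) and the hypotheses on $\theta$ and $\beta_P$, we have $W_P\,x\le\beta_P$ w.o.p., and then

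$$u_P=W_P\,x_{\max}=W_P\,x_{\min}+W_P\,x\le W_P\,x_{\min}+\beta_P .$$

This proves the claim. Under $\sigma_{\mathsf{IP}}$ itself, w.o.p. all parties commit the infraction, and (5) is then an equality. Hence, by (1) and (A2),

$$U_Q(\sigma)-U_Q(\sigma_{\mathsf{IP}})\le\big(E_\sigma[W_Q]-E_{\sigma_{\mathsf{IP}}}[W_Q]\big)\,x_{\min}+\mathsf{negl}(\kappa)\le\mathsf{negl}(\kappa).$$

*Part 3.* Let $\sigma$ be a $P$-deviation from $\sigma_\Pi$. Since $\mu_P<\alpha$, we have $X=x_{\max}$ in every trace. By (A2),

$$U_P(\sigma)-U_P(\sigma_\Pi)\le\beta_P\cdot\Pr\nolimits_\sigma[I_P=1],\tag{6}$$

with equality when $P$ follows $S_{\mathsf{IP}}$. So a best response gains at least $(1-\delta)\beta_P$, which exceeds $\gamma\beta_P$ for large $\kappa$. It is therefore directly $\gamma\beta_P$-reachable. By (6) it has $\Pr_\sigma[I_P=1]>0$, so it is not compliant. ∎

#### A.1.2 Maximal Sets

**Proof of Proposition 1.** Run all profiles on the same leader schedule, and let $\overline W_P$ denote the holdings of $P$ under $\sigma_\Pi$. Then $W_P\le\overline W_P$ always, with equality under $\sigma^{\mathbb A}$. Also, $X=x_{\max}$ under $\sigma^{\mathbb A}$.

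*Part 1.* A party $P\in\mathbb A$ always has $u_P\le\overline W_Px_{\max}+\beta_P$, and w.o.p. attains this under $\sigma^{\mathbb A}$.

A party $P\notin\mathbb A$ receives $\overline W_Px_{\max}$ under $\sigma^{\mathbb A}$. When it deviates, w.o.p. all of $\mathbb A$ commit the infraction and $\beta_P\le\overline W_Px$. In such a trace, $I_P=0$ gives $u_P\le\overline W_Px_{\max}$. If $I_P=1$, the rate drops by maximality, so $u_P\le\overline W_Px_{\min}+\beta_P\le\overline W_Px_{\max}$. For both kinds of party, (1) shows that the gain is at most negligible.

*Part 2.* Take three parties of power $\alpha=1/3$. Let $N=2\kappa$, and let $R,\mathcal S,x_{\min},x_{\max}$ be positive constants. Leaders are uniform and independent, and every committee consists of all three parties. The router delivers messages to everybody in the same order, and each slot's first certified block is adopted. The infraction is double signing during the last $N/2$ slots.

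This is a fixed schedule. Since a leader can always propose two conflicting blocks, (A1) holds with $\delta=3(2/3)^{N/2}$.

Offer $\beta_P=w_Px$ to one party $P$, and nothing to the others. This respects the budget $\alpha x(NR+\mathcal S)$ of [7], and $\mathbb A=\emptyset$ is maximal.

Let $L$ and $L'$ count the slots that $P$ leads in the first and second half. They are independent binomial variables with mean $N/6$ and variance $N/9$. Let $P$ act honestly in the first half, and then follow $S_{\mathsf{IP}}$ if $L<N/6$ and $\Pi$ otherwise. Its holdings are unchanged, so its payoff changes by

$$I_P\cdot(\beta_P-W_Px)=I_P\cdot xR\cdot(N/3-L-L').$$

We have $I_P=\mathbf 1[L<N/6]$ w.o.p., and $N/6-L'$ has mean zero and is independent of $L$. The expected gain is thus at least

$$xR\cdot E\big[\max\{N/6-L,\,0\}\big]-\mathsf{negl}(\kappa).$$

By the central limit theorem, $\Pr[L\le N/6-\sqrt N]$ tends to a positive constant. So the gain is $\Omega(\sqrt N)$. ∎

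### A.2 Effective Bribing

**Proof of Theorem 2.**

*Part 1.* Payoff (3) is at most payoff (2) in every trace, and the two agree w.o.p. under $\sigma_{\mathsf{IP}}$. By (1), the gain from a deviation exceeds its gain under guided bribing by at most $\mathsf{negl}(\kappa)$. Theorem 1 now applies.

*Parts 2 and 3.* Only the deviator $P$ can commit the infraction, and $\mu_P<\alpha$. Hence $X=x_{\max}$, no bribe is paid, and $u_P=W_Px_{\max}$. Against honest parties, $\Pi$ maximizes the expectation of this payoff, by (A2). Against abstaining parties, $W_P=\mathcal S_P$ whatever $P$ does. ∎

### A.3 Accountable Rewards Under Guided Bribing

**Proof of Theorem 3.** In every trace, Eq. (4) gives

$$u_P\le W_PX+\max\{\beta_P,\;g_PX\}.\tag{7}$$

*Parts 1–3.* Let $c_P=w_Px_{\max}+\max\{\beta_P,\,g_Px_{\max}\}$. By (7) and (A2), a $P$-deviation from any $\sigma^{\mathbb B}$ has $U_P\le c_P$, and every profile has welfare at most $\sum_Pc_P$. So if $U_P(\sigma^{\mathbb B})\ge c_P-\mathsf{negl}(\kappa)$ for all $P$, then $\sigma^{\mathbb B}$ is a $\mathsf{negl}(\kappa)$-Nash equilibrium whose welfare is within $\mathsf{negl}(\kappa)$ of the maximum.

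If $\mu(\mathbb B)<\alpha$, then $X=x_{\max}$ under $\sigma^{\mathbb B}$. By (A1) and (A2),

$$U_P(\sigma^{\mathbb B})=w_Px_{\max}+g_Px_{\max}\quad\text{for }P\notin\mathbb B,$$

$$U_P(\sigma^{\mathbb B})\ge w_Px_{\max}+(1-\delta)\beta_P\quad\text{for }P\in\mathbb B.$$

Taking $\mathbb B=\emptyset$ gives the "if" direction of part 1, and taking $\mathbb B=\mathbb A$ gives the equilibrium of part 2. In both cases we also obtain part 3.

Taking $\mathbb B=\{P\}$ shows that $P$ can gain at least $\beta_P-g_Px_{\max}-\mathsf{negl}(\kappa)$ over $\sigma_\Pi$. This is the "only if" direction of part 1.

For the budget condition, suppose that $\mu(\mathbb A)\ge\alpha$. Then $\mathbb A$ is nonempty, and $\sum_P\beta_P>\mu(\mathbb A)\,Gx_{\max}\ge\alpha Gx_{\max}$.

*Part 4.* Under any $P$-deviation from $\sigma_{\mathsf{IP}}$, the other parties have power at least $\alpha$, so $X=x_{\min}$ w.o.p. Then (7) gives $u_P\le W_Px_{\min}+\beta_P+\mathsf{negl}(\kappa)$. Under $\sigma_{\mathsf{IP}}$ we have $u_P=W_Px_{\min}+\beta_P$ w.o.p. The claim follows from (1) and (A2). ∎
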